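# Distributed Learning of Analytic Costs over Generic Networks: Escape from Saddle-Points Without Noise in Descent Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees that stochastic gradient methods leave strict saddle-points typically require noise along a descent direction or a random initialization. We show that a network can do without both. We consider analytic losses with bounded data and a coercive aggregate cost, three or more agents with generic combination weights, and a mild condition on the sampling that holds, for example, when agents occasionally skip an update. From every common initialization, the diffusion strategy with step-size $\mu$ comes within any fixed distance of a second-order stationary point of the cost restricted to the *reachable subspace*. This is the set of all points that any gradient-span method could reach from the same initialization. The strategy needs $O(\log(1/\mu)/\mu)$ iterations, with a problem-dependent constant, and succeeds with probability tending to one as $\mu\to0$. The gradient noise may vanish at the saddle-points. Centralized stochastic gradient descent lacks this property: we give a problem and an initialization for which diffusion approaches a global minimizer, while the centralized recursion stays suboptimal for all batch sizes and step-sizes.

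## I. Introduction

Consider $N$ agents that cooperate to minimize

$$J(w)\triangleq\sum_{k=1}^N p_kJ_k(w),\qquad w\in\mathbb R^M. \tag{1}$$

At time $i$, agent $k$ observes a sample $x_{k,i}$ and evaluates an unbiased approximation $g_k(w;x_{k,i})$ of $\nabla J_k(w)$. The diffusion strategy is

$$\phi_{k,i}=w_{k,i-1}-\mu\,g_k(w_{k,i-1};x_{k,i}),\qquad w_{k,i}=\sum_{l=1}^Na_{lk}\,\phi_{l,i}. \tag{2}$$

The matrix $A=[a_{lk}]$ is left-stochastic with Perron vector $p$. All agents start from the same point $w_0$.

Vlaski and Sayed [1] proved that (2) leaves strict saddle-points in polynomial time when the noise covariance is positive definite on the directions of negative curvature. They also observed that this condition fails for the simplest neural network, and they added an artificial perturbation to their example for that reason. This leaves the question of what the natural gradient noise achieves when the condition fails.

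One obstruction is evident. If all stochastic gradients are tangent to an affine subspace through $w_0$, then no method that combines gradients linearly can leave it. We prove that, for analytic problems and generic networks satisfying Assumptions 1–3 below, this is the only obstruction to second-order stationarity.

The cause is the disagreement between agents, which is usually treated as an error term. A stochastic gradient is stored for a few iterations in a disagreement mode of $A$. Later gradients are evaluated at points displaced by the stored vector, and so they write a derivative along that vector into another mode. Two modes with unrelated decay rates suffice to generate every direction that gradients can reveal.

### A. Related Works

Polynomial escape has been established with injected perturbations [2], [3], with noise correlated with negative curvature [4], and with dispersive noise [5]. The decentralized results [1], [6], [7] also impose an excitation condition at the saddle-points.

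A second line of work uses random initialization [8]–[10]. Qiu, Ma, Milzarek and Zhang [11] recently extended it to stochastic recursions without excitation. Their result is asymptotic, and it requires diminishing step-sizes and an initial distribution with a density. Escape after random initialization can take time exponential in the dimension [12]. For sampling without replacement, Beneventano [13] obtains local escape when an average of Hessian-gradient products has a component along a descent direction.

Affine invariant sets and saddle-points with vanishing noise are studied in [14], [15]. The work [16] uses Lie brackets to study which conservation laws survive finite gradient steps, with and without momentum. The work [17] interprets disagreement as an implicit regularizer.

This paper makes two contributions. Theorem 2 gives a second-order guarantee on the reachable subspace, from every initialization, without a condition on the noise at any saddle-point. Theorem 3 shows that the corresponding statement for centralized stochastic gradient descent is false. Table I places these results.

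**Table I. Conditions used to escape strict saddle-points.**

| Work | Setting | Initialization | Noise at saddle-points | Time |
|---|---|---|---|---|
| [2], [3] | centralized | any | injected | polynomial |
| [4], [5] | centralized | any | along descent directions | polynomial |
| [11] | centralized | random | no condition | asymptotic |
| [1], [6] | network | any | along descent directions | polynomial |
| This work | generic network, analytic costs, reachable subspace | any common point | no condition | $O(\log(1/\mu)/\mu)$ at fixed accuracy |

Our hypotheses are stronger than those of [1] in smoothness, in boundedness of the data, and in the choice of weights. Our constants are not explicit, and we do not claim polynomial dependence on the dimension or the accuracy.

The proofs use several known tools. The trees below are Butcher's elementary differentials [18], which also appear in the analysis of momentum [19]. Pulling vector fields back along the dynamics is standard in discrete-time controllability [20]. Our local norm follows ideas from [21], [22]. We also use the graph transform [23] along sample paths, in the spirit of [10], [11], and Kane's bound for polynomial threshold functions [24].

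## II. Modeling Conditions and Preliminaries

### A. Modeling Conditions

**Assumption 1 (Non-resonant network).** We have $N\ge3$, and $A$ is primitive. Its eigenvalues $1,\lambda_2,\dots,\lambda_N$ are simple and nonzero, and no left or right eigenvector has a zero entry. For integers $n_j$, the relation $\prod_{j\ge2}\lambda_j^{n_j}=1$ holds only if all $n_j=0$.

This excludes some highly symmetric choices, such as equal weights on a ring. It places no restriction on the topology.

**Lemma 1 (Generic weights).** On any connected undirected graph with $N\ge3$ nodes and self-loops at all nodes, Assumption 1 holds for almost every left-stochastic matrix supported on the graph. It also holds for almost every symmetric one.

*Proof:* Appendix A. ∎

**Assumption 2 (Analytic stochastic gradients).** The samples $x_{k,i}$ are independent over $k$ and $i$. For each $k$ they are identically distributed with compact support $\mathcal X_k$, and $\mathbb E\,g_k(w;x_{k,i})=\nabla J_k(w)$. There is an open set $\Omega_0\subset\mathbb C^M$ containing $\mathbb R^M$ such that $g_k$ extends to a continuous function on $\Omega_0\times\mathcal X_k$ that is holomorphic in $w$. The sublevel sets of $J$ are compact.

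Both finite data sets and streaming data are covered, and the distributions may differ between agents.

**Definition 1 (Noise trees).** A *noise field* of agent $k$ is a difference $s=g_k(\cdot;x)-g_k(\cdot;x')$ with $x,x'\in\mathcal X_k$. *Trees* are vector fields defined recursively. If $s$ is a noise field of any agent and $X_1,\dots,X_n$ are trees, with $n\ge0$, then

$$X(w)=D^ns(w)[X_1(w),\dots,X_n(w)] \tag{3}$$

is a tree. Each occurrence of a noise field in this construction is called a *vertex*.

**Assumption 3 (Non-deterministic updates).** For each $k$ there is one sample $x\in\mathcal X_k$ for which $g_k(\cdot;x)$ is a finite, possibly empty, sum $\sum_ja_jX_j$ of trees with real-analytic scalar coefficients.

This assumption asks for no noise at any particular point. It holds in each of the following cases.

1. *Random participation.* Each agent skips its gradient step with some positive probability, however small, and rescales its gradient otherwise. Then $g_k(\cdot;x)\equiv0$ for some $x$, whatever the loss.
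2. *One ambiguous label.* A scalar model $f(w;h)$ is trained with the unregularized quadratic or logistic loss, and each agent has one feature vector $h$ that occurs with two labels. Then a nonzero multiple of $\nabla f(\cdot;h)$ is a noise field, and the gradient at that sample is an analytic multiple of it.
3. *The scalar neural network of [1].* Suppose the features are bounded and each agent has a feature $h\neq0$ that occurs with both labels. Then $s(w)=h\,(w_2,w_1)$ is a noise field, and the gradient of the regularizer is a multiple of the tree $Ds[s]=h^2w$.

### B. The Reachable Subspace

A *gradient-span method* starts from $w_0$. It forms each new point as an affine combination of earlier points plus a linear combination of stochastic gradients evaluated at earlier points. It may choose the agents, samples and coefficients freely. Diffusion, momentum, variance reduction and gradient tracking, with their usual initializations, are all of this form.

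**Definition 2 (Reachable subspace).** $\mathcal S(w_0)$ is the set of all points that gradient-span methods can produce from $w_0$. Equivalently, it is the smallest affine subspace that contains $w_0$ and to which every $g_k(\cdot;x)$ is tangent.

**Lemma 2 (Trees span the reachable subspace).** Under Assumptions 2 and 3, $\mathcal S(w_0)=w_0+V$, where $V$ is the span of the values of all trees at $w_0$.

*Proof:* If all noise fields are tangent to an affine subspace, then so are all trees, by induction. Hence $w_0+V\subset\mathcal S(w_0)$. Conversely, (3) shows that $D^ns(w_0)$ maps $V^n$ into $V$ for every $n$ and every noise field $s$. By analyticity, $s$ is tangent to $w_0+V$. So are all trees and, by Assumption 3, all $g_k(\cdot;x)$. ∎

Let $\mathcal S$ be an affine subspace. A stationary point of the restriction $J|_{\mathcal S}$ is *second-order stationary* if the Hessian of $J|_{\mathcal S}$ is positive semidefinite there. Otherwise it is a *strict saddle-point* of $J|_{\mathcal S}$.

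### C. Conventions and First-Order Behavior

Until the end of Section IV, Assumptions 1–3 are in force. We fix a compact set $\mathcal K$ of initial points that share one reachable subspace $\mathcal S$. Any single point is such a set. The iterates stay in $\mathcal S$, and the assumptions pass to the restricted problem. We therefore take $\mathcal S=\mathbb R^M$ in the analysis.

The network state is $W=\sum_ke_k\otimes w_k$. Matrices of size $N$ act on the first factor. Thus $w_k=e_k^{\mathsf T}W$, and the centroid is $w_c=p^{\mathsf T}W$. We put $B=A^{\mathsf T}$ and denote its eigenvectors by $v_\lambda$ and its spectral projections by $\Pi_\lambda$. We also set

$$\lambda_\star=\max_{j\ge2}|\lambda_j|<1,\qquad \ell=\log(1/\mu),\qquad n_\mu=\lfloor1/\mu\rfloor .$$

A *block* consists of $n_\mu$ consecutive iterations. Constants $c,C$, and the terms $O(\cdot)$ and $o(\cdot)$ as $\mu\to0$, are uniform over $w_0\in\mathcal K$ and over the data. The step-size is always assumed sufficiently small.

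Let $K_0=\{J\le\max_{\mathcal K}J+1\}$. Let $K_1$ be a closed ball containing the unit neighborhood of $K_0$, and let $K_2$ be the closed unit neighborhood of $K_1$. In (2), we multiply the $g_k$ by a smooth compactly supported cutoff that equals one near $K_2$. Their derivatives of each order are then globally bounded. By the next lemma, with probability $1-o(1)$ this does not change the iterates over the horizons of interest.

**Lemma 3 (Tracking the gradient flow).** We always have $|w_{k,i}-w_{c,i}|\le C\mu$. Let $u_j=w_{c,jn_\mu}$, and let $\Phi^t$ be the gradient flow of $J$. For each fixed $T$, with probability $1-o(1)$,

$$|w_{c,jn_\mu+i}-\Phi^{\mu i}(u_j)|\le\mu^{1/4}\qquad\text{for all } j\le T\ell,\ \ 0\le i\le n_\mu. \tag{4}$$

On this event, $J(w_{c,i'})\le J(w_{c,i})+o(1)$ for all $i\le i'$ in this horizon, and the centroid stays in $K_0$.

*Proof:* The first claim follows from boundedness of the gradients and $\lambda_\star<1$. The centroid therefore performs an Euler step for the mean field, plus $\mu$ times a bounded martingale difference, plus $O(\mu^2)$. By the inequalities of Doob and Gronwall, its maximal deviation from the flow of the mean field over one block has second moment $O(\mu)$. Markov's inequality and a union bound give failure probability $O(\mu^{1/2}\ell)$. On $K_0$ this flow is $\Phi^t$, along which $J$ decreases. The cost can thus rise by at most $O(\mu^{1/4}\ell)$ in total. ∎

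## III. Escape from Saddle-Points

Once the future data are fixed, the states that linger near a strict saddle-point lie very close to a smooth hypersurface. We will show that a bounded number of iterations moves the network away from any such hypersurface by a power of $\mu$.

The trees may degenerate as the iterates approach a saddle-point. We first introduce a norm in which they do not. Let $\Omega$ be a bounded complex neighborhood of $K_2$ such that the original $g_k$ and the coefficients in Assumption 3 are holomorphic near $\overline\Omega$. Let $\mathcal M$ be the set of finite sums $\sum_ja_jX_j$ of trees whose coefficients are holomorphic near $\overline\Omega$ and real at real points. By Assumption 3, $\mathcal M$ contains every $g_k(\cdot;x)$.

**Lemma 4 (Local norm).** There are trees $X_1,\dots,X_q$ with the following properties. Put

$$G(w)=\sum_{a=1}^qX_a(w)X_a(w)^{\mathsf T},\qquad \|u\|_w=\inf\Big\{|\alpha|:u=\sum_a\alpha_aX_a(w)\Big\},$$

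so that $\|u\|_w^2=u^{\mathsf T}G(w)^{-1}u$ when $G(w)$ is invertible.

(a) For $n\ge0$, $Y\in\mathcal M$, $w\in K_2$ and vectors $u_j$ in the range of $G(w)$,

$$\|D^nY(w)[u_1,\dots,u_n]\|_w\le C_n\sup_\Omega|Y|\,\prod_j\|u_j\|_w. \tag{5}$$

(b) If $w\in K_1$, $G(w)$ is invertible and $\|u\|_w\le c$, then $w+u\in K_2$ and

$$e^{-C\|u\|_w}G(w)\preceq G(w+u)\preceq e^{C\|u\|_w}G(w). \tag{6}$$

*Proof:* Appendix B. ∎

We write $\|W\|_w=\max_k\|w_k\|_w$, using the Hermitian extension of the norm for complex vectors. Call $W$ *regular* if $w_c\in K_1$, the matrix $G(w_c)$ is invertible, and

$$\sum_{\lambda\ne1}\|\Pi_\lambda W\|_{w_c}\le C_0\mu, \tag{7}$$

where $C_0$ is a large constant fixed in the next proof.

**Lemma 5 (Slow degeneration).** One iteration maps a regular state to a regular state, provided the new centroid is in $K_1$. It multiplies $\lambda_{\min}(G(w_c))$ by at least $e^{-C\mu}$. Consequently, until the centroid leaves $K_1$, the state $W_i$ is regular and

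$$\lambda_{\min}(G(w_{c,i}))\ge c\,e^{-C\mu i}. \tag{8}$$

*Proof:* By (5)–(7), we have $\|g_k(w_k;x)\|_{w_c}\le C$, with $C$ independent of $C_0$ once $\mu$ is small. The centroid thus moves by at most $C\mu$ in this norm, and (6) applies. The new value of the sum in (7) is at most $e^{C\mu}(\lambda_\star C_0+C)\mu$. This is at most $C_0\mu$ when $C_0$ is large. Finally, Lemma 2 and (5) with $n=0$ show that $G$ is invertible on the compact set $\mathcal K$. ∎

We now turn to the role of the network. In the variables $U_j=B^{-j}W_j$, exchanging one sample of agent $k$ for another changes the step from $U_j$ to $U_{j+1}$ by $-\mu F_j[s](U_j)$. Here $s$ is the corresponding noise field and

$$F_j[s](W)\triangleq B^{-j}e_k\otimes s\big(e_k^{\mathsf T}B^jW\big). \tag{9}$$

Put $\zeta_\lambda=e_k^{\mathsf T}\Pi_\lambda W$, so that $e_k^{\mathsf T}B^jW=w_c+\sum_{\lambda\ne1}\lambda^j\zeta_\lambda$. The Taylor expansion of (9) in the disagreement is

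$$F_j[s]=\sum_\beta\sum_\nu\Big(\beta^{-1}\prod_{\lambda\ne1}\lambda^{\nu_\lambda}\Big)^{j}\ \Pi_\beta e_k\otimes\frac{D^{|\nu|}s(w_c)[\zeta^\nu]}{\nu!}=\sum_\omega\omega^jF^\omega[s]. \tag{10}$$

Here $\beta$ ranges over all eigenvalues and $\nu$ over multi-indices. The *piece* $F^\omega[s]$ collects the terms for which the number in parentheses equals $\omega$. By Assumption 1, it contains at most one term for each $\beta$. Pieces may be complex vector fields.

**Lemma 6 (The network generates all trees).** For every tree $X$ and every eigenvalue $\lambda$, there is an iterated Lie bracket of pieces, with one piece for each vertex of $X$, whose value at every consensus state $\mathbb 1\otimes w$ is

$$\kappa\,v_\lambda\otimes X(w).$$

The constant $\kappa\ne0$ depends only on $A$, on $\lambda$, and on the shape and agent labels of the tree.

*Proof:* Appendix C. ∎

In the next two lemmas, $W_0$ is an arbitrary regular state from which (2) is run with fresh data.

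**Lemma 7 (Excitation).** For every integer $L\ge1$ there are integers $m,d$ and a number $\pi_0>0$ such that the following holds for every $R$ and all sufficiently small $\mu$. Let $W_0$ be regular, with centroid $w_c$ and $\lambda_{\min}(G(w_c))\ge\mu^L$. Let $\psi$ be a smooth real function of the state whose derivatives of orders $1,\dots,d+1$ are bounded by $R$, with $\|D\psi(\mathbb 1\otimes w_c)\|\ge1/R$. Then

$$\Pr\{|\psi(W_m)|\ge\mu^d\}\ge\pi_0 .$$

*Proof:* Appendix D. ∎

**Lemma 8 (Anti-concentration).** For every integer $L\ge1$ there is an integer $d$ with the following property. For every $\pi>0$ there is an integer $n$ such that, for every $R$ and all sufficiently small $\mu$,

$$\Pr\{|\varphi(W_n)|\le\mu^{d+1}\}\le\pi$$

whenever:

- $W_0$ is regular, with centroid $w_c\in K_0$ and $\lambda_{\min}(G(w_c))\ge\mu^L$;
- $\varphi$ is a smooth real function whose derivatives of orders $1,\dots,d+1$ are bounded by $R$;
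- the derivative of $\varphi$ along $\mathbb 1\otimes v$ is identically one, for some unit vector $v$.

*Proof:* Appendix E. ∎

**Theorem 1 (Escape from strict saddle-points).** Let Assumptions 1–3 hold, let $w^\star\in K_0$ be a strict saddle-point of $J|_{\mathcal S}$, and let $T>0$. There are $\rho>0$ and $T'<\infty$ such that, uniformly over $w_0\in\mathcal K$ and over deterministic times $i_0\le T\ell/\mu$,

$$\Pr\big\{|w_{c,i}-w^\star|\le\rho\ \text{ for all } i_0\le i\le i_0+T'\ell/\mu\big\}\to0\qquad\text{as }\mu\to0.$$

*Proof:* Appendix F. ∎

The saddle-point need not be isolated, its Hessian may be singular, and every stochastic gradient may vanish there.

## IV. Main Result

Theorem 1 prevents the centroid from resting near a strict saddle-point for too long. Analyticity forces it to rest near some stationary point. Combining the two facts gives the main result.

**Theorem 2 (Second-order guarantee from every initialization).** Let Assumptions 1–3 hold. Let $\mathcal K$ be a single point or, more generally, a compact set of points with the same reachable subspace $\mathcal S$. For every $\epsilon>0$ there is $T<\infty$ such that the following holds.

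For every $\pi\in(0,1)$ there is $\mu_0>0$ such that, for all $\mu\le\mu_0$ and all $w_0\in\mathcal K$, with probability at least $1-\pi$ there are a time

$$i\le T\,\frac{\log(1/\mu)}{\mu}$$

and a second-order stationary point $w^o$ of $J|_{\mathcal S}$ with $\max_k|w_{k,i}-w^o|\le\epsilon$.

*Proof:* Appendix G. ∎

If no proper affine subspace through $w_0$ is tangent to all stochastic gradients, then $w^o$ is second-order stationary for $J$ itself. In the neural network of case 3 above, this holds whenever $w_1\ne\pm w_2$ initially. No artificial perturbation is needed from such points, even though the noise vanishes at the saddle-point.

**Corollary 1 (Comparison with all gradient-span methods).** Suppose, in addition, that every second-order stationary point of $J|_{\mathcal S}$ minimizes $J$ over $\mathcal S$. For every $\epsilon>0$ there is $T$ such that, at time $i=\lfloor T\ell/\mu\rfloor$ and with probability $1-o(1)$,

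$$\max_kJ(w_{k,i})\le\min_{\mathcal S}J+\epsilon .$$

No gradient-span method started at $w_0$ can attain a value below $\min_{\mathcal S}J$.

*Proof:* Apply Theorem 2 with a smaller tolerance, followed by the near-monotonicity in Lemma 3. The last statement follows from Definition 2. ∎

The order $\log(1/\mu)/\mu$ cannot be improved. If $w_0$ is itself a strict saddle-point of $J|_{\mathcal S}$, then (4) gives $|u_{j+1}-w_0|\le e^C|u_j-w_0|+\mu^{1/4}$. Leaving a fixed neighborhood of $w_0$ then takes at least $c\ell$ blocks.

## V. Separation from Centralized Learning

We now give a problem on which the centralized recursion is confined to a curved set that the network leaves. The parameter is a matrix $Z\in\mathbb C^{2\times2}\cong\mathbb R^8$. Let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices. They are Hermitian and satisfy $\sigma_j^2=I$ and $\sigma_1\sigma_2\sigma_3=\mathrm iI$. Every agent draws $Y$ uniformly from the six matrices $I\pm\sigma_j$ and uses the factorization loss

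$$Q(Z;Y)=\tfrac14\|Z^*Z-Y\|_F^2+\tfrac14\big(1-(\operatorname{Im}\det Z)^2\big)^2. \tag{11}$$

Each agent is active with a fixed probability $\eta\in(0,1)$. It uses $g=\nabla Q/\eta$ when active and $g=0$ otherwise. Assumptions 2 and 3 hold, and

$$J(Z)=\tfrac12+\tfrac14\|Z^*Z-I\|_F^2+\tfrac14\big(1-(\operatorname{Im}\det Z)^2\big)^2 .$$

The minimum value $1/2$ is attained at the unitary matrices with determinant $\pm\mathrm i$.

**Theorem 3 (Separation).** Let $Z_0$ have a real, nonzero determinant.

(a) Every centralized recursion $Z_i=Z_{i-1}-\sum_jt_{i,j}\nabla Q(Z_{i-1};Y_{i,j})$, with arbitrary batches and arbitrary real coefficients, satisfies $J(Z_i)\ge\min J+1/4$ for all $i$.

(b) Under Assumption 1, for every $\epsilon>0$ there is $T$ such that diffusion from $Z_0$ satisfies $\max_kJ(Z_{k,i})\le\min J+\epsilon$ at time $i=\lfloor T\ell/\mu\rfloor$, with probability tending to one as $\mu\to0$.

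*Proof:* Appendix H. ∎

For example, $Z_0=I$ is a strict saddle-point whose negative eigenspace is spanned by $\mathrm iI$. All gradient noise at $I$ is orthogonal to that direction. The network obtains it from the three-vertex tree $Z\sigma_1\sigma_2\sigma_3$.

Diffusion with exact averaging, $A=p\mathbb 1^{\mathsf T}$, is a recursion of type (a). Hence Assumption 1 cannot be replaced by strong connectivity in Theorem 2. Part (a) makes no claim about centralized methods with momentum.

## Appendix A: Proof of Lemma 1

Write $A=I-\mathcal L$ and use the off-diagonal weights as parameters. Simple spectrum and nowhere-zero eigenvectors amount to the nonvanishing of finitely many polynomials. These are the discriminant of the characteristic polynomial, the determinants $\det[e_k,\mathcal Le_k,\dots,\mathcal L^{N-1}e_k]$, and the same determinants for $\mathcal L^{\mathsf T}$. One symmetric example therefore shows that both properties hold almost everywhere in either family.

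We build the example on a spanning tree, starting from one node. Attach a new leaf $b$ to a node $a$ with a small weight $t>0$. Each old nonzero eigenvalue becomes a nearby simple eigenvalue $\theta$. Its eigenvector $v$ remains nonzero at the old nodes, and $v_b=tv_a/(t-\theta)\ne0$. The double zero eigenvalue splits, since the new tree is connected. One resulting eigenvector is $\mathbb 1$. As $t\to0$, the other tends to a nonzero vector that is constant on the old nodes and orthogonal to $\mathbb 1$, so it has no zero entry. This completes the induction.

Now fix $\mathcal L$ with these properties and with nonzero eigenvalues $\theta_2,\dots,\theta_N$. For a nonzero integer vector $(n_j)$, the rational function $\prod_j(1-t\theta_j)^{n_j}$ has a zero or a pole. It therefore equals one for only finitely many $t$. Thus $I-t\mathcal L$ is invertible and non-resonant for all but countably many $t$. Integration over rays proves the claim, since matrices with positive weights on all edges and self-loops are primitive. ∎

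## Appendix B: Proof of Lemma 4

We use two classical facts [25, Ch. II]. First, the ring of holomorphic germs at a point is Noetherian. The second is Cartan's theorem on division with bounds:

> Let $F_1,\dots,F_q$ be holomorphic vector functions near $w$. There are arbitrarily small polydiscs $\Delta$ around $w$, each with a constant $C$, such that the following holds. If $F$ is holomorphic near $\overline\Delta$ and its germ at $w$ lies in the module generated by the $F_a$, then $F=\sum_ah_aF_a$ on $\Delta$, with $h_a$ holomorphic and $\sup_\Delta|h_a|\le C\sup_\Delta|F|$.

(a) Fix a neighborhood $\Omega'$ of $K_2$ that is relatively compact in $\Omega$. At each $w\in K_2$, finitely many trees generate the same module of germs as all trees. Choose a polydisc $\Delta\subset\Omega'$ for these generators. Cover $K_2$ by finitely many such polydiscs, and let $X_1,\dots,X_q$ be all the generators used. Taking real parts of the coefficients gives

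$$\|Y(w)\|_w\le C\sup_{\Omega'}|Y|,\qquad Y\in\mathcal M,\ w\in K_2. \tag{12}$$

By the Leibniz rule, $D^nY[X_{a_1},\dots,X_{a_n}]$ belongs to $\mathcal M$. Indeed, each derivative either acts on a scalar coefficient or attaches some $X_{a_j}$ to a vertex. By Cauchy's estimates, this field is bounded on $\Omega'$ by $C_n\sup_\Omega|Y|$. Applying (12) and expanding each $u_j$ in the $X_a(w)$ yields (5).

(b) Since $|u|\le C\|u\|_w$, the segment $w_t=w+tu$, $0\le t\le1$, lies in $K_2$ when $c$ is small. Let $\mathbf X$ be the matrix with columns $X_a$. As long as $G(w_t)$ is invertible, (5) gives $D\mathbf X(w_t)[u]=\mathbf X(w_t)\Gamma_t$ with $\|\Gamma_t\|\le C_1\|u\|_{w_t}$. Hence

$$\pm\frac{d}{dt}G(w_t)\preceq2C_1\|u\|_{w_t}G(w_t),\qquad \Big|\frac{d}{dt}\log\|v\|_{w_t}\Big|\le C_1\|u\|_{w_t}\quad(v\neq0).$$

Take $v=u$ and $c\le1/(2C_1)$. Integration gives $\|u\|_{w_t}\le2\|u\|_w$. Integrating the first inequality then shows that $G(w_t)$ stays invertible and satisfies (6). ∎

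## Appendix C: Proof of Lemma 6

We use the bracket $[Y,F]=DF\cdot Y-DY\cdot F$ and argue by induction on the tree. For $\lambda\ne1$ we prove the stronger statement that the bracket equals $\kappa\,v_\lambda\otimes X(w_c)$ at every state $W$.

Let $X=D^ns[X'_1,\dots,X'_n]$, where $n\ge0$ and $s$ belongs to agent $k$. Since $N\ge3$, there is an eigenvalue $\alpha\notin\{1,\lambda\}$. By induction, the fields $Y_j=v_\alpha\otimes X'_j(w_c)$ are nonzero multiples of brackets of the required form.

*Case $\lambda\ne1$.* Take $\omega=\alpha^n/\lambda$. The exponent of $\lambda$ in $\omega$ is negative, so non-resonance forces $\beta=\lambda$ in (10). Hence

$$F^\omega[s]=\tfrac1{n!}\,\Pi_\lambda e_k\otimes D^ns(w_c)[\zeta_\alpha,\dots,\zeta_\alpha]. \tag{13}$$

Neither this field nor any $Y_j$ moves the centroid, and the $Y_j$ depend only on the centroid. Bracketing with $Y_j$ therefore just differentiates with respect to $\zeta_\alpha$, in the direction $(e_k^{\mathsf T}v_\alpha)X'_j(w_c)$. After $n$ brackets we obtain

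$$(e_k^{\mathsf T}v_\alpha)^n\ \Pi_\lambda e_k\otimes X(w_c). \tag{14}$$

Since eigenvectors have no zero entries, this is a nonzero multiple of $v_\lambda\otimes X(w_c)$.

*Case $\lambda=1$.* Take $\omega=\alpha^n$. The term $\beta=1$ in (10) is again (13). The terms $\beta\ne1$ form a remainder that does not move the centroid and is homogeneous of degree $n+1$ in $z=W-\mathbb 1\otimes w_c$.

The field $DY_j\cdot F$ has no centroid component, so bracketing with $Y_j$ differentiates the centroid component as before. The new remainder consists of the derivative of the old remainder and of $-DY_j\cdot F$. The latter has the degree of the old centroid component. Thus each bracket lowers both degrees by one. After $n$ brackets, the centroid component is (14), and the remainder has degree one and vanishes at $z=0$. ∎

## Appendix D: Proof of Lemma 7

Let $r$ be the largest number of vertices among $X_1,\dots,X_q$. Define

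$$n_0=1,\qquad n_{a+1}=rn_a+1+L,\qquad \bar n=n_{2L},\qquad d=n_{2L+1}.$$

Let $\Theta$ be the finite set of values $\omega$ that arise in (10) from terms with $|\nu|<r\bar n$. Put $m=r\bar n|\Theta|$.

**Step 1: Normalization.** Change variables at every agent by $w=w_c+G(w_c)^{1/2}u$. The recursion, the trees and the pieces transform covariantly under this affine map. By Lemma 4, the transformed stochastic gradients have uniformly bounded derivatives of each order on a ball of fixed radius around zero. Moreover, in the new coordinates,

$$W_0=O(\mu),\qquad \sum_aX_a(0)X_a(0)^{\mathsf T}=I .$$

Let $\theta$ denote $\psi\circ B^m$ in these coordinates, so that $\psi(W_m)=\theta(U_m)$. Put

$$b_n=\max_{1\le j\le n}\|D^j\theta(0)\|,\qquad b_0=0 .$$

Let $\bar b_n$ be the corresponding supremum over a ball of radius $C\mu$, large enough to contain all trajectories considered below. For small $\mu$,

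$$b_1\ge c\,\mu^{L/2}/R\ge\mu^L,\qquad \bar b_{d+1}\le CR. \tag{15}$$

**Step 2: Test strings.** Each vertex of each $X_a$ is specified by two samples. By continuity and (5), these samples have fixed neighborhoods with the following property. Replacing the samples by any others from the neighborhoods gives trees $\widetilde X_a$ with $|\widetilde X_a(0)-X_a(0)|\le1/(2\sqrt q)$. The matrix with columns $\widetilde X_a(0)$ then has a right inverse of norm at most two. Hence every unit vector of the state space is a combination of the vectors $v_\lambda\otimes\widetilde X_a(0)$ with bounded coefficients.

Draw $\bar n$ copies of the family $(\widetilde X_a)$. All their samples are independent, and each follows its agent's data law conditioned on its neighborhood. Independently, draw a background string of data for $m$ iterations from the true law.

A *test string* is obtained from the background by selecting distinct vertices and distinct times. At each selected time, the sample of the vertex's agent is overwritten with one of the two samples of that vertex. There are boundedly many ways to make these choices. For each of them, the test string has bounded density with respect to the true law, because the neighborhoods have positive probability.

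Let $\Delta$ be the maximum of $|\psi(W_m)|$ over all test strings. We will show that $\Delta\ge\mu^d$ for every draw. A union bound then gives $1\le C\Pr\{|\psi(W_m)|\ge\mu^d\}$, with $C$ independent of $R$, which proves the lemma.

**Step 3: Mixed differences.** Take $t\le r\bar n$ distinct vertices with noise fields $s_1,\dots,s_t$, and times $0\le j_1<\dots<j_t<m$. The alternating sum of $\theta(U_m)$ over the corresponding $2^t$ test strings equals

$$(-\mu)^t\big(F_{j_1}[s_1]\cdots F_{j_t}[s_t]\,\theta\big)(0)+O(\mu^{t+1}\bar b_{t+1}), \tag{16}$$

where vector fields act as derivations.

To see this, give each iteration its own step-size. The alternating sum vanishes if any of the $t$ selected step-sizes is zero. It therefore equals the integral over $[0,\mu]^t$ of its mixed derivative in these step-sizes. When all step-sizes and $W_0$ are zero, that derivative is $(-1)^t(F_{j_1}[s_1]\cdots F_{j_t}[s_t]\theta)(0)$. Restoring their values changes it by $O(\mu\bar b_{t+1})$.

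**Step 4: Separating the pieces.** The main term of (16) involves only derivatives of the fields of order less than $t$ at zero. By (10),

$$\big(F_{j_1}[s_1]\cdots F_{j_t}[s_t]\theta\big)(0)=\sum_{\omega_1,\dots,\omega_t\in\Theta}\omega_1^{j_1}\cdots\omega_t^{j_t}\,\big(F^{\omega_1}[s_1]\cdots F^{\omega_t}[s_t]\theta\big)(0).$$

Let $j_a$ range over the $a$-th group of $|\Theta|$ consecutive times. The resulting linear system is a tensor product of invertible Vandermonde systems that do not depend on $\mu$. Consequently, for $n\le\bar n$, any product of at most $rn$ pieces from distinct vertices, applied to $\theta$ at zero, is bounded in modulus by

$$C\big(\mu^{-rn}\Delta+\mu\,\bar b_{rn+1}\big). \tag{17}$$

**Step 5: Recovering the derivatives.** Let $j\le n$. For each $l\le j$, let $Y_l$ be a bracket given by Lemma 6 for some eigenvalue and some tree in the $l$-th copy. Expanding the brackets shows that $(Y_1\cdots Y_j\theta)(0)$ obeys the bound (17). The $Y_l$ have bounded derivatives at zero, so

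$$(Y_1\cdots Y_j\theta)(0)=D^j\theta(0)[Y_1(0),\dots,Y_j(0)]+O(b_{j-1}).$$

By Step 2, the possible values $Y_l(0)$ span the state space with bounded coefficients. Induction on $j$ shows that $b_n$ obeys the bound (17).

Taylor's formula and (15) give $\bar b_{rn+1}\le Cb_{rn+1+L}+CR\mu^{L+1}\le C'b_{rn+1+L}$ for small $\mu$. Therefore

$$b_{n_a}\le C\big(\mu^{-r\bar n}\Delta+\mu\,b_{n_{a+1}}\big),\qquad 0\le a\le2L. \tag{18}$$

**Step 6: Choosing the order.** If $b_{n_{a+1}}>\mu^{-1/2}b_{n_a}$ for every $a\le2L$, then $b_d>\mu^{-1/2}$, which contradicts (15). Hence $b_{n_{a+1}}\le\mu^{-1/2}b_{n_a}$ for some $a\le2L$. For that $a$, the last term of (18) can be absorbed into the left side. This gives

$$\Delta\ge c\,\mu^{r\bar n}b_1\ge c\,\mu^{r\bar n+L}\ge\mu^d.\qquad∎$$

## Appendix E: Proof of Lemma 8

We use Kane's theorem [24, Thm. 2]. If $h$ is the sign of a polynomial of degree at most $D$ on $\{\pm1\}^t$ and $\xi$ is uniform, then

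$$\sum_{j=1}^t\Pr\{h(\xi)\ne h(\xi^{(j)})\}\le\sqrt t\,(\log t)^{O(D\log D)}\,2^{O(D^2\log D)}. \tag{19}$$

Here $\xi^{(j)}$ is $\xi$ with its $j$-th sign reversed. We need only that the right side is $o(t)$ for fixed $D$.

Take $m,d,\pi_0$ from Lemma 7 with $L+1$ in place of $L$. Let $n=tm$, with $t$ a constant to be chosen. Split the data into $t$ windows $x=(x_1,\dots,x_t)$ of $m$ iterations each, and put $f(x)=\varphi(W_n)$. Let $x^{(j)}$ be $x$ with window $j$ resampled independently.

Fix all windows except the $j$-th. By Lemma 5, the state entering that window is regular, with $\lambda_{\min}(G)\ge\mu^{L+1}$. Let $\psi$ be $\varphi$ composed with the iterations after the window. Its derivatives are bounded, and its derivative along $\mathbb 1\otimes v$ is $1+O(\mu)$. Lemma 7 applies, whatever the other windows are. Hence

$$\sum_j\Pr\big\{|f(x)|\le\mu^{d+1},\ |f(x^{(j)})|\ge\mu^d\big\}\ \ge\ t\,\pi_0\Pr\{|f(x)|\le\mu^{d+1}\}. \tag{20}$$

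Next, hold $W_0$ and $\varphi$ fixed and expand $f$ to order $d$ in the step-sizes of the individual iterations. A partial derivative of order at most $d$ at zero depends on the data of at most $d$ iterations. Thus $f=f_d+O(\mu^{d+1})$, where $f_d$ is a sum of functions of at most $d$ windows each. For small $\mu$, the $j$-th event on the left of (20) implies

$$|f_d(x)|<\mu^d/2<|f_d(x^{(j)})|.$$

Generate $x$ by drawing two independent candidates for each window and choosing between them with a uniform sign $\xi_j$. Reversing $\xi_j$ produces the same joint law as resampling window $j$. Given the candidates, $f_d$ is a polynomial in $\xi$ of degree at most $d$. Apply (19) to the sign of $f_d^2-\mu^{2d}/4$. The left side of (20) is then at most $o(t)$, with a bound that depends only on $t$ and $d$. Choose $t$ so that this bound is at most $t\pi_0\pi$. ∎

## Appendix F: Proof of Theorem 1

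By Lemmas 3 and 5, there is an integer $L=L(T)$ such that, with probability $1-o(1)$, the state $W_{i_0}$ satisfies the first hypothesis of Lemma 8. Let $d$ be given by that lemma. Fix $\pi>0$ and let $n$ be the corresponding number of iterations. The constants $\rho$ and $T'$ below will not depend on $\pi$.

Translate $w^\star$ to the origin and put $H=\nabla^2J(0)$. Let $\Psi_0,\Psi_1,\dots$ be the random maps of the state space given by the successive blocks after time $i_0+n$.

**Step 1: The block maps.** In the norm $\max_k|w_k|$, one iteration has Lipschitz constant at most $1+C\mu$, and its higher derivatives are $O(\mu)$. By the chain rule and Gronwall's inequality, the derivatives of $\Psi_j$ of each positive order are bounded uniformly in $\mu$ and in the data. We claim that, with $\Psi^\star=\mathbb 1p^{\mathsf T}\otimes e^{-H}$,

$$\mathbb E|\Psi_j(0)|^2+\mathbb E\|D\Psi_j(0)-\Psi^\star\|^2=O(\mu). \tag{21}$$

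Let $W'_i$ be the trajectory started at zero within the block. As in Lemma 3, $\mathbb E\max_i|W'_i|^2=O(\mu)$. Its derivative $V_i$ along a unit initial direction is bounded and has disagreement $O(\lambda_\star^i+\mu)$. The centroid of $V_i$ satisfies

$$v_{c,i}=(I-\mu H)v_{c,i-1}-\mu\Big(\sum_kp_kDg_k(0;x_{k,i})-H\Big)v_{c,i-1}+\mu\,O\big(|W'_{i-1}|+\lambda_\star^{i-1}+\mu\big).$$

The middle term is $\mu$ times a bounded martingale difference. Solving this recursion over the block proves (21).

Write $W=(\xi,y)$. Here $y$ is the component of the centroid in the negative eigenspace of $H$, and $\xi$ consists of the remaining component of the centroid and the disagreement. Use the maximum of the Euclidean norms of these three components. Then

$$\Psi^\star(\xi,y)=(P\xi,Ey),\qquad \|P\|\le1,\qquad \|E^{-1}\|\le1/\gamma$$

for some $\gamma>1$. Choose $\delta>0$ with

$$(1+\delta)^{d+1}<\gamma-2\delta, \tag{22}$$

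and put $j_\star=\lceil(d+1)\ell/\log(\gamma-2\delta)\rceil$.

For fixed $\rho\in(0,1)$, let $\mathcal E$ be the event that $|\Psi_j(0)|\le\rho^2$ and $\|D\Psi_j(0)-\Psi^\star\|\le\rho$ for all $j<j_\star$. By (21), it has probability $1-O(\mu\ell)$. It depends only on the data after time $i_0+n$.

Let $\chi$ be a smooth cutoff that equals one on the unit ball and vanishes outside the ball of radius two. Put

$$\widetilde\Psi_j(W)=\Psi^\star W+\chi(W/\rho)\big(\Psi_j(W)-\Psi^\star W\big)=\big(P\xi+f_j(\xi,y),\ Ey+f'_j(\xi,y)\big).$$

On $\mathcal E$, the maps $f_j$ and $f'_j$ are $C\rho$-Lipschitz. We fix $\rho$ so that $C\rho\le\delta$. Their higher derivatives are then bounded independently of $\mu$ and $j$.

**Step 2: A smooth graph.** Work on $\mathcal E$ and set $h_{j_\star}=0$. Given a smooth 1-Lipschitz function $h_{j+1}$, define $h_j(\xi)$ as the solution $y$ of

$$Ey+f'_j(\xi,y)=h_{j+1}\big(P\xi+f_j(\xi,y)\big). \tag{23}$$

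After multiplication by $E^{-1}$, this is a fixed-point equation with contraction constant $2\delta/\gamma<1$. The solution is therefore unique and smooth. Two solutions whose arguments differ by $\Delta\xi$ satisfy

$$\gamma|\Delta y|\le|\Delta\xi|+2\delta\max(|\Delta\xi|,|\Delta y|).$$

By (22), $h_j$ is again 1-Lipschitz.

Differentiating (23) $a$ times, for $2\le a\le d+1$, gives

$$(\gamma-2\delta)\|D^ah_j\|_\infty\le(1+\delta)^a\|D^ah_{j+1}\|_\infty+C_a,$$

where $C_a$ depends only on bounds for lower derivatives of $h_j,h_{j+1}$ and for derivatives of $f_j,f'_j$. By (22) and induction on $a$, all these derivatives are bounded independently of $j$ and $\mu$.

If $(\xi^+,y^+)=\widetilde\Psi_j(\xi,y)$, subtracting (23) gives

$$|y^+-h_{j+1}(\xi^+)|\ge(\gamma-2\delta)\,|y-h_j(\xi)|. \tag{24}$$

**Step 3: Conclusion.** Let $\varphi(W)$ be the first coordinate of $y-h_0(\xi)$ in an orthonormal basis. It satisfies the remaining hypotheses of Lemma 8, and it depends only on the data after time $i_0+n$.

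Take $T'=1+(d+1)/\log(\gamma-2\delta)$. Suppose the centroid stays within $\rho$ of the origin from time $i_0$ to time $i_0+T'\ell/\mu$. Since the disagreement is $O(\mu)$, the state stays in the ball of radius $\rho$, where $\widetilde\Psi_j=\Psi_j$. On $\mathcal E$, iterating (24) gives

$$|\varphi(W_{i_0+n})|\le\rho\,(\gamma-2\delta)^{-j_\star}\le\mu^{d+1}.$$

Condition on the data up to time $i_0$ and on the data after time $i_0+n$. By Lemma 8, the last event has conditional probability at most $\pi$. The probability in the theorem is therefore at most $\pi+o(1)$, and $\pi$ was arbitrary. ∎

## Appendix G: Proof of Theorem 2

Let $\mathcal C$ be the set of stationary points in $K_0$. Łojasiewicz's inequality [26] states that near a stationary point $\bar w$ of an analytic function, $|\nabla J(w)|\ge c|J(w)-J(\bar w)|^\vartheta$ for some $\vartheta\in(0,1)$. By compactness, $J(\mathcal C)$ is a finite set, say with $Q$ elements, and for some $\vartheta\in(0,1)$,

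$$|\nabla J(w)|\ge c\operatorname{dist}\big(J(w),J(\mathcal C)\big)^\vartheta,\qquad w\in K_0 .$$

Define

$$\Lambda(v)=c^{-1}\int_0^v\operatorname{dist}(t,J(\mathcal C))^{-\vartheta}\,dt .$$

This function is increasing, and it is Hölder continuous with exponent $1-\vartheta$ on bounded intervals. The length of a gradient-flow path in $K_0$ is at most the decrease of $\Lambda\circ J$ along it. Hence (4) implies

$$\max_{0\le i\le n_\mu}|w_{c,jn_\mu+i}-u_j|\le\Lambda(J(u_j))-\Lambda(J(u_{j+1}))+C\mu^{(1-\vartheta)/4}. \tag{25}$$

Let $\mathcal H$ be the set of points of $\mathcal C$ at distance at least $\epsilon/2$ from all second-order stationary points. It is a compact set of strict saddle-points. Given $t>0$, apply Theorem 1 with $T=t$ at each point of $\mathcal H$, and cover $\mathcal H$ by finitely many of the balls with half the resulting radii. We obtain $\rho(t)>0$ and $T'(t)<\infty$ such that the following event has probability $o(1)$:

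> $\mathcal B(t)$: the centroid stays within $\rho(t)$ of a single point of $\mathcal H$ at all times from $i_0=\lfloor t\ell/\mu\rfloor$ to $i_0+T'(t)\ell/\mu$.

Define

$$T_0=0,\qquad T_{a+1}=T_a+2+T'(T_a+1),\qquad T=T_Q+1 .$$

Let $\rho$ be the minimum of $\epsilon/4$ and the numbers $\rho(T_a+1)$ for $a<Q$. With probability $1-o(1)$, the bound (4) holds and none of the events $\mathcal B(T_a+1)$, $a<Q$, occurs. We work on this event.

Fix a small $\delta>0$. If $\operatorname{dist}(u_j,\mathcal C)\ge\delta$, then (4) and compactness show that $J$ decreases by at least some $c(\delta)>0$ over block $j$. All other blocks together increase $J$ by $o(1)$. The number of such indices $j$ is therefore bounded independently of $\mu$. Since $\ell\to\infty$, for each $a=0,\dots,Q$ there are an index $j_a\in[T_a\ell,(T_a+1)\ell]$ and a point $\bar w_a\in\mathcal C$ with $|u_{j_a}-\bar w_a|\le\delta$.

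Two of these $Q+1$ points have the same cost, say $J(\bar w_a)=J(\bar w_{a'})$ with $a<a'$. Sum (25) over $j_a\le j<j_{a'}$. Throughout these blocks, the centroid stays within

$$\delta+C\delta^{1-\vartheta}+O\big(\ell\mu^{(1-\vartheta)/4}\big)$$

of $\bar w_a$. Choose $\delta$, and then $\mu$, so that this is at most $\rho$.

By the definition of $T_{a+1}$, these blocks cover the time interval of $\mathcal B(T_a+1)$. That event does not occur, so $\bar w_a\notin\mathcal H$. Thus $\bar w_a$ is within $\epsilon/2$ of a second-order stationary point $w^o$. At time $j_an_\mu\le T\ell/\mu$, every agent is within $\epsilon/2+\epsilon/4+O(\mu)\le\epsilon$ of $w^o$. ∎

## Appendix H: Proof of Theorem 3

(a) If $\det Z$ is real, the second term of (11) has zero gradient, and $\nabla Q(Z;Y)=Z(Z^*Z-Y)$. A centralized step therefore multiplies $Z$ on the right by a Hermitian matrix. Such a matrix has a real determinant. Hence $\det Z_i$ is real for all $i$, and $J(Z_i)\ge3/4$.

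(b) Each field $Z\mapsto Z\sigma_j$ is a nonzero multiple of a noise field. Thus each $Z\sigma_{j_1}\cdots\sigma_{j_n}$ is a multiple of a tree. Products of Pauli matrices include $I$, $\sigma_j$, $\mathrm iI$ and $\mathrm i\sigma_j$, which form a real basis of $\mathbb C^{2\times2}$. Since $Z_0$ is invertible, Lemma 2 gives $\mathcal S(Z_0)=\mathbb C^{2\times2}$. By Corollary 1, it remains to show that every stationary point is a global minimizer or a strict saddle-point.

Suppose first that $Z$ is singular. Take unit vectors with $Zv=0$ and $Z^*u=0$. Along $Z+tuv^*$, the term $\frac14\|Z^*Z-I\|_F^2$ equals a constant plus $\frac14(t^2-1)^2$. The determinant term has a local maximum at $t=0$. Hence $J$ has negative curvature at $Z$.

Now let $Z$ be invertible. Let $s_1,s_2>0$ be the eigenvalues of $Z^*Z$, and let $\theta=\arg\det Z$. These three quantities can be varied independently, and

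$$J=\tfrac12+\tfrac14(s_1-1)^2+\tfrac14(s_2-1)^2+\tfrac14\tau^2,\qquad \tau=1-s_1s_2\sin^2\theta .$$

Stationarity gives

$$s_1-1=\tau s_2\sin^2\theta,\qquad s_2-1=\tau s_1\sin^2\theta,\qquad \tau\sin\theta\cos\theta=0 .$$

If $\tau=0$, then $s_1=s_2=1$ and $Z$ is a global minimizer. If $\sin\theta=0$, then $\partial_\theta^2J=-s_1s_2<0$ and $Z$ is a strict saddle-point. In the remaining case, $\cos\theta=0$ and $\tau\ne0$. Then $s_1-1$, $s_2-1$ and $\tau=1-s_1s_2$ all have the same nonzero sign, which is impossible. ∎

## References

[1] S. Vlaski and A. H. Sayed, "Distributed learning in non-convex environments – Part II: Polynomial escape from saddle-points," arXiv:1907.01849, 2019.

[2] R. Ge, F. Huang, C. Jin, and Y. Yuan, "Escaping from saddle points – Online stochastic gradient for tensor decomposition," in *Proc. COLT*, 2015.

[3] C. Jin, P. Netrapalli, R. Ge, S. M. Kakade, and M. I. Jordan, "On nonconvex optimization for machine learning: Gradients, stochasticity, and saddle points," arXiv:1902.04811, 2019.

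[4] H. Daneshmand, J. Kohler, A. Lucchi, and T. Hofmann, "Escaping saddles with stochastic gradients," in *Proc. ICML*, 2018.

[5] C. Fang, Z. Lin, and T. Zhang, "Sharp analysis for nonconvex SGD escaping from saddle points," in *Proc. COLT*, 2019.

[6] S. Vlaski and A. H. Sayed, "Linear speedup in saddle-point escape for decentralized non-convex optimization," arXiv:1910.13852, 2019.

[7] B. Swenson, R. Murray, H. V. Poor, and S. Kar, "Distributed stochastic gradient descent: Nonconvexity, nonsmoothness, and convergence to local minima," arXiv:2003.02818, 2020.

[8] J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht, "Gradient descent converges to minimizers," arXiv:1602.04915, 2016.

[9] A. Daneshmand, G. Scutari, and V. Kungurtsev, "Second-order guarantees of distributed gradient algorithms," arXiv:1809.08694, 2018.

[10] A.-A. Muşat and N. Boumal, "A non-autonomous center-stable set theorem for saddle avoidance in optimization," arXiv:2603.02782, 2026.

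[11] J. Qiu, B. Ma, A. Milzarek, and J. Zhang, "Stochastic saddle avoidance beyond unit excitation and smoothness: A pathwise Lyapunov–Perron framework," arXiv:2608.03001, 2026.

[12] S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos, and A. Singh, "Gradient descent can take exponential time to escape saddle points," in *Proc. NeurIPS*, 2017.

[13] P. Beneventano, "On the trajectories of SGD without replacement," preprint, 2023.

[14] F. Chen, D. Kunin, A. Yamamura, and S. Ganguli, "Stochastic collapse: How gradient noise attracts SGD dynamics towards simpler subnetworks," in *Proc. NeurIPS*, 2023.

[15] L. Ziyin, B. Li, T. Galanti, and M. Ueda, "Type-II saddles and probabilistic stability of stochastic gradient descent," arXiv:2303.13093, 2023.

[16] "Lost in discretization: Which conservation laws survive gradient steps?" arXiv:2612.47272.

[17] T. Zhu, F. He, K. Chen, M. Song, and D. Tao, "Decentralized SGD and average-direction SAM are asymptotically equivalent," arXiv:2306.02913, 2023.

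[18] J. C. Butcher, "Coefficients for the study of Runge–Kutta integration processes," *J. Austral. Math. Soc.*, vol. 3, 1963.

[19] M. D. Cattaneo and B. Shigida, "Modified loss of momentum gradient descent: Fine-grained analysis," arXiv:2509.08483, 2025.

[20] B. Jakubczyk and E. D. Sontag, "Controllability of nonlinear discrete-time systems: A Lie-algebraic approach," *SIAM J. Control Optim.*, vol. 28, 1990.

[21] A. Nagel, E. M. Stein, and S. Wainger, "Balls and metrics defined by vector fields I: Basic properties," *Acta Math.*, vol. 155, 1985.

[22] Y. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

[23] M. W. Hirsch, C. C. Pugh, and M. Shub, *Invariant Manifolds*. Springer, 1977.

[24] D. M. Kane, "The correct exponent for the Gotsman–Linial conjecture," *Comput. Complexity*, vol. 23, 2014; arXiv:1210.1283.

[25] R. C. Gunning and H. Rossi, *Analytic Functions of Several Complex Variables*. Prentice-Hall, 1965.

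[26] S. Łojasiewicz, "Une propriété topologique des sous-ensembles analytiques réels," in *Les Équations aux Dérivées Partielles*. CNRS, 1963.
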